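\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Err}{Err}

\title{Sharp Dimension Thresholds for Gaussian Variational Inference in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box variational inference is known to converge for smooth log-concave targets, but existing accuracy guarantees for its limit need $d^2\ll n$, for $d$ parameters and $n$ observations. This paper finds the leading error for Bayesian logistic regression with random covariates and $\log n\ll d\ll n$. In units of posterior standard deviations, the mode, the mean-field mean and the full-rank mean miss the posterior mean by explicit multiples of $\sqrt n\,(d/n)^k$, with $k=1,2,3$. For Gaussian covariates, credible intervals around them are asymptotically correct in all directions if and only if $d\ll n^{1/2}$, $n^{3/4}$ and $n^{5/6}$, respectively. The full-rank error is determined by the gradient variance at the optimum. A cavity correction to the objective removes it for all $d\ll n$.
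\end{abstract}

\section{Introduction}

Let $p(\theta,y)$ be a joint density for parameters $\theta\in\R^d$ and observed data $y$. Variational inference (VI) replaces the posterior by the member $q$ of a tractable family that maximizes
\[
\mathrm{ELBO}(q)=\E_{\theta\sim q}\log\frac{p(\theta,y)}{q(\theta)}=\log p(y)-\mathrm{KL}\big(q(\theta)\,\Vert\,p(\theta|y)\big).
\]
Black-box VI does this with stochastic gradients, most often over Gaussians with a diagonal (``mean-field'') or unrestricted (``full-rank'') covariance.

For the method to work, the optimizer must find the best $q$, and the best $q$ must resemble the posterior. The first requirement is now well understood for smooth log-concave targets. Domke \cite{domke19} bounded the variance of reparameterization gradients. Convergence guarantees followed \cite{domke20,domke23,kim23,kim26}, and recently lower bounds \cite{park26}.

Much less is known about the second. With $n$ observations, Katsevich and Rigollet \cite{kr} show that the full-rank mean is within $O((d/\sqrt n)^3)$ posterior standard deviations of the posterior mean, provided $d^2\ll n$. In that range the Laplace approximation already gives correct credible intervals. This leaves open whether VI keeps working in dimensions where the Laplace approximation fails, what a full covariance gains over a diagonal one, and where VI itself breaks down.

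This paper answers these questions for Bayesian logistic regression, the non-conjugate test case of both \cite{domke19} and \cite{kr}.

\subsection{Contributions}

We consider random covariates, possibly non-Gaussian and with dependent coordinates, and any dimension with $\log n\ll d\ll n$.

\begin{description}
\item[Exact bias:] We find the leading error of the mode and of both variational means, including its constant and direction (Theorem~\ref{thm:bias}).
\item[Gradient variance:] To leading order, the posterior variance that full-rank VI misses equals the variance of its ``sticking the landing'' gradient estimator. Its error in the mean is one sixth of the natural gradient of the same quantity (Theorem~\ref{thm:noise}).
\item[Removing the bias:] Replacing each expected log-likelihood term by its cavity (TAP) version recovers the posterior mean and the entire covariance matrix for all $d\ll n$ (Theorem~\ref{thm:tap}).
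\item[Sharp thresholds:] Credible intervals are asymptotically correct in the ranges below. For Gaussian covariates the three powers of $n$ cannot be improved, and we give the limiting error at each threshold (Theorem~\ref{thm:intervals}).
\end{description}

\begin{center}
\begin{tabular}{lll}
Center & Error in posterior standard deviations & Intervals correct for\\ \hline
Mode (Laplace) & $d/n^{1/2}$ & $d\ll n^{1/2}$\\
Mean-field VI & $d^2/n^{3/2}$ & $d\ll n^{3/4}$\\
Full-rank VI & $d^3/n^{5/2}$ & $d\ll n^{5/6}$\\
Cavity correction & $O(\sqrt{d/n})$ & $d\ll n$
\end{tabular}
\end{center}
The first three errors are up to a remainder $O(\sqrt{d/n})$. The rate in the first row is known \cite{kat} and is included for comparison.

\section{Setup}

Let $\phi(t)=\log(1+e^t)$. The data $(x_i,y_i)\in\R^d\times\{0,1\}$, $i\le n$, are iid with $\mathbb P(y_i=1|x_i)=\phi'(x_i^\top\beta)$. The prior is $\N(0,Q^{-1})$. The following is assumed throughout, for a fixed $C_0$.

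\begin{assumption}
The covariate vector $x$ has mean zero and identity covariance, and satisfies a log-Sobolev inequality with constant $C_0$. Also $\norm\beta\le C_0$ and $0\prec Q\preceq C_0I$. Limits are taken as $n\to\infty$ with $d/\log n\to\infty$ and $\delta:=d/n\to0$.
\end{assumption}

This covers Gaussian covariates, strongly log-concave ones, and the uniform distribution on a cube. We work with $z=\sqrt n\,\theta$, whose posterior standard deviations are of order one. Put $a_i=x_i/\sqrt n$, $z^*=\sqrt n\,\beta$ and $\phi_i(t)=\phi(t)-y_it$. The posterior is $\pi\propto e^{-V}$, where
\[
V(z)=\sum_{i=1}^n\phi_i(a_i^\top z)+\frac{z^\top Qz}{2n}.
\]
It has mean $\mu$ and covariance $S$. Let $\pi_i$ be the posterior without observation $i$, and let $A$ be the matrix with rows $a_i^\top$.

We compare $\pi$ with three approximations $q_k=\N(m_k,\Sigma_k)$. The first is the point mass at the mode, so $\Sigma_1=0$. The second and third maximize the ELBO over mean-field and full-rank Gaussians. They exist and are unique because $V$ is strongly convex \cite{domke20}. Their optimality conditions are
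\begin{equation}\label{eq:stat}
\E_{q_k}\nabla V=0,\qquad \Sigma_2^{-1}=\operatorname{diag}\E_{q_2}\nabla^2V,\qquad \Sigma_3^{-1}=\E_{q_3}\nabla^2V.
\end{equation}
The errors will be expressed through the Fisher information $J=\E[\phi''(x^\top\beta)xx^\top]$ and the functions
\begin{gather*}
h(\theta)=\E\,\phi''(x^\top\theta),\qquad h_2(\theta)=\E\,\phi''(x^\top\theta)^2,\qquad h_3(\theta)=\E\,\phi'''(x^\top\theta)^2,\\
\Psi_1=-\tfrac12\log h,\qquad \Psi_2=\frac{h_2}{4h^2},\qquad \Psi_3=\frac{h_3}{12h^3}.
\end{gather*}
These functions and their gradients are evaluated at $\beta$ unless stated otherwise.

We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. The positive constants $c,C$ depend only on $C_0$. The variable $G$ is standard normal, and $\Hs_v\chi(u)=\E\chi(u+\sqrt v\,G)$, so that $\partial_v\Hs_v\chi=\frac12\Hs_v\chi''$.

A random vector $\xi$ has \emph{Poincar\'e constant} $C$ if $\Var F(\xi)\le C\,\E\norm{\nabla F(\xi)}^2$ for all $F$. For centered $\xi$ and fixed $p\ge2$ this has the standard consequences
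\begin{equation}\label{eq:poinc}
\norm{F-\E F}_{L^p}\le C_p\big\lVert\norm{\nabla F}_F\big\rVert_{L^p},\qquad
\norm{\Cov(\xi,F)}+\norm{\Cov(\xi\xi^\top,F)}_F\le C\sd(F).
\end{equation}
The first also holds for vector-valued $F$. The second follows from Cauchy--Schwarz and $\sd(\xi^\top B\xi)\le C\norm B_F$. A log-Sobolev inequality implies a Poincar\'e inequality, and makes Lipschitz functions sub-Gaussian.

\section{Error Formulas}

\subsection{Technical Lemmas}

The main results rest on four lemmas, all proved in Appendix~\ref{sec:proofs}. The first says that the posterior is well conditioned and locates all the means of interest.

\begin{lem}\label{lem:reg}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] $\norm A\le2$ and $\max_i|\norm{a_i}^2/\delta-1|=o(1)$. For all $\epsilon\in\R^n$ and all matrices $B$,
\begin{equation}\label{eq:frob}
\Big\lVert\sum_i\epsilon_ia_ia_i^\top\Big\rVert_F\le3\sqrt\delta\,\norm\epsilon,\qquad
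\Big(\sum_i(a_i^\top Ba_i)^2\Big)^{1/2}\le3\sqrt\delta\,\norm B_F.
\end{equation}
\item[(b)] The laws $\pi,\pi_1,\dots,\pi_n$ have Poincar\'e constant at most $C$. Their means, and $m_1,m_2,m_3$, are within $C\sqrt d$ of $z^*$. Any $z$ with $\norm{\nabla V(z)}=O(\sqrt d)$ has $\norm{z-z^*}=O(\sqrt d)$.
\item[(c)] The number $h$ and the eigenvalues of $S,\Sigma_2,\Sigma_3,J$ lie in $[c,C]$.
\end{enumerate}
\end{lem}

We work on this event from now on. The second lemma is a law of large numbers for weights that may depend on all the data. Say that $(\chi_i)_{i\le n}$ \emph{tracks} a bounded function $\chi$ if $\max_i|\chi_i|\le C$ and $\sum_i(\chi_i-\chi(x_i^\top\beta))^2\le Cd$. For example, suppose $\chi$ is Lipschitz and $\norm{z-z^*}\le C\sqrt d$. Then any array $\chi(a_i^\top z)+O(\sqrt\delta)$ tracks $\chi$, and so do averages of such arrays. All the arrays used below are of this kind.

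\begin{lem}\label{lem:avg}
Write $\chi$ for $\chi(x^\top\beta)$ inside expectations. Uniformly over arrays that track $\chi$,
\[
\frac1n\sum_i\chi_i=\E\chi+o_P(1),\quad \frac1{\sqrt n}\sum_i\chi_ia_i=\E[\chi x]+o_P(1),\quad \sum_i\chi_ia_ia_i^\top=\E[\chi xx^\top]+o_P(1),
\]
the last in operator norm. Moreover, $\norm{\E[\chi xx^\top]-\E[\chi]I}_F\le C$.
\end{lem}

The third lemma says that a random projection of a high-dimensional vector is nearly Gaussian. The size of its error is what matters. The errors of $n$ observations will have Euclidean norm $O_P(\sqrt\delta)$, which is less than one posterior standard deviation.

\begin{lem}\label{lem:proj}
Let $\xi\in\R^d$ be centered and independent of $x$, with Poincar\'e constant $C$ and covariance $S_\xi$. Put $a=x/\sqrt n$, $t=a^\top\xi$ and $s=\tr S_\xi/n$. Suppose $f$ is smooth and $|f^{(j)}(t)|\le C(1+t^2)$ for $j\le5$. Then, as functions of $x$, both
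\[
\E_\xi f(t)-\E f(\sqrt s\,G)\qquad\text{and}\qquad \E_\xi[\xi f(t)]-\E f'(\sqrt s\,G)\,S_\xi a
\]
have $L^4$ norm at most $C\sqrt{\delta/n}$.
\end{lem}

The last lemma describes a Gaussian after it is multiplied by one likelihood factor. For $u\in\R$ and $0<s\le1$, let $\tau_{u,s}$ have density proportional to $\exp(-\phi(t)-(t-\omega)^2/2s)$, with $\omega$ chosen so that its mean is $u$. Let $\nu(u,s)$ be its variance, and define
\[
g(u,s)=\E_{\tau_{u,s}}\phi'(t),\qquad \lambda(u,s)=\partial_ug(u,s).
\]

\begin{lem}\label{lem:tilt}
The functions $g,\lambda,\nu$ extend smoothly to $\R\times[0,1]$ with all derivatives bounded, and $g(u,0)=\phi'(u)$. They satisfy $\lambda\ge0$, $\nu=s/(1+s\lambda)$ and $\Cov_{\tau_{u,s}}(t,\phi'(t))=\lambda\nu$. Uniformly in $u$,
\begin{align}
g&=\Hs_\nu\phi'(u)-\tfrac16\phi'''(u)\phi''''(u)\,s^3+O(s^4),\label{eq:gexp}\\
\lambda&=\Hs_\nu\phi''(u)-\tfrac12\phi'''(u)^2s^2+O(s^3).\label{eq:lexp}
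\end{align}
\end{lem}

\subsection{Equations for the Posterior Moments}

We never approximate the joint posterior density. Instead, we show that its first two moments nearly solve a closed system of equations, which can then be compared with \eqref{eq:stat}. Define
\[
s=\tr S/n,\qquad u_i=a_i^\top\mu,\qquad v_i=a_i^\top Sa_i,\qquad \lambda_i=\lambda(u_i,s).
\]
By Lemma~\ref{lem:reg}, $s$ and all $v_i$ are at most $C\delta$.

\begin{thm}\label{thm:cavity}
The posterior mean and covariance satisfy
\begin{align}
\Big(\sum_i\big(v_i-\nu(u_i,s)\big)^2\Big)^{1/2}&=O_P(\sqrt\delta),\label{eq:c1}\\
\Big\lVert\sum_i\big(g(u_i,s)-y_i\big)a_i+Q\mu/n\Big\rVert&=O_P(\sqrt\delta),\label{eq:c2}\\
\Big\lVert S^{-1}-\sum_i\lambda_ia_ia_i^\top-Q/n\Big\rVert_F&=O_P(\sqrt\delta),\label{eq:c3}\\
\sum_i\frac{s\lambda_i}{1+s\lambda_i}-d&=O_P(\sqrt d).\label{eq:c4}
\end{align}
In particular, $S^{-1}=J+o_P(1)$ and $s=(1+o_P(1))\,\delta/h$.
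\end{thm}

\begin{proof}
\emph{Step 1: remove one observation.} Let $\mu_i,S_i$ be the mean and covariance of $\pi_i$, and let $s_i=\tr S_i/n$. Let $\mathcal E_i$ be the event that $\pi_i$ has Poincar\'e constant at most $C$ and $\norm{\mu_i}\le C\sqrt n$. This event does not involve observation $i$, and all $\mathcal E_i$ hold on the event of Lemma~\ref{lem:reg}. Put $\xi=z-\mu_i$, $t=a_i^\top\xi$ and $\omega_i=a_i^\top\mu_i$. Then $\pi\propto w(t)\pi_i$, where $w(t)=\exp(\phi_i(\omega_i)-\phi_i(\omega_i+t))$. Since $\phi_i$ is nonnegative and $1$-Lipschitz with $\phi_i(0)=\log2$,
\begin{equation}\label{eq:w}
e^{-|t|}\le w(t)\le\min\{e^{|t|},\,2e^{|\omega_i|}\}.
\end{equation}

We want to apply Lemma~\ref{lem:proj}, conditionally on the other observations, to $f=w\chi$ with $\chi\in\{1,t,t^2,\phi'(\omega_i+t)\}$. The obstacle is that $f$ depends on observation $i$ through $y_i$ and $\omega_i$. So fix either value of the label, replace $\omega_i$ by a number $\omega$, and let $f_\omega(t)=e^{-\phi_i(\omega+t)}\chi(t)$. Both $f_\omega$ and $\partial_\omega f_\omega$ meet the hypothesis of the lemma uniformly in $\omega$, because $e^{-\phi_i}$ is a sigmoid. If $\Delta(\omega)$ is either of the lemma's two errors for $f_\omega$, then $\Delta'(\omega)$ is the same error for $\partial_\omega f_\omega$, and
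\[
\norm{\Delta(\omega_i)}\le\int_{\omega_i}^{\omega_i+1}\big(\norm\Delta+\norm{\Delta'}\big)\le C(1+\omega_i^2)\int_\R\frac{\norm{\Delta(\omega)}+\norm{\Delta'(\omega)}}{1+\omega^2}\,d\omega.
\]
On $\mathcal E_i$, the last integral has conditional $L^4$ norm at most $C\sqrt{\delta/n}$, and $\omega_i$ is conditionally sub-Gaussian with a bounded constant. Let $\eta_i$ be $e^{2|\omega_i|}$ times the sum of $\sqrt{\delta/n}$ and these finitely many integrals. Then all the errors for $f=w\chi$ are $O(\eta_i)$, and $\E[\eta_i^2;\mathcal E_i]\le C\delta/n$ by Cauchy--Schwarz. Hence $\norm\eta=O_P(\sqrt\delta)$, and we may assume $\max_i\eta_i\le1$.

\emph{Step 2: put the observation back.} Let $\tau_i$ be the law proportional to $w(t)\N(t|0,s_i)$. By \eqref{eq:w} and Jensen's inequality, the normalizers $\E_{\pi_i}w$ and $\E w(\sqrt{s_i}G)$ are at least $c$. The Gaussian expectations of $w\chi$ and $(w\chi)'$ are at most $C$ in absolute value. Taking ratios and using Gaussian integration by parts gives
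\[
\E_\pi\chi=\E_{\tau_i}\chi+O(\eta_i),\qquad \E_\pi[\xi\chi]=s_i^{-1}\E_{\tau_i}[t\chi]\,S_ia_i+O(\eta_i),
\]
with bounded main terms. Therefore
\begin{equation}\label{eq:covchi}
\Cov_\pi(z,\chi)=s_i^{-1}\Cov_{\tau_i}(t,\chi)\,S_ia_i+O(\eta_i).
\end{equation}
The label only shifts the center of the Gaussian factor in $\tau_i$. So the law of $\omega_i+t$ under $\tau_i$ is $\tau_{\tilde u_i,s_i}$ for some $\tilde u_i$, and the case $\chi=t$ shows that $\tilde u_i=u_i+O(\eta_i)$.

Next, \eqref{eq:w} gives $|\E_\pi F-\E_{\pi_i}F|\le Ce^{|\omega_i|}\sd_{\pi_i}(F)$ for any $F$. Taking $F=\norm\xi^2$ and linear $F$ shows that $|\tr S-\tr S_i|\le Ce^{2|\omega_i|}\sqrt d$. Thus $s_i=s+O(\eta_i)$. Since $g,\lambda,\nu$ are Lipschitz, we obtain
\begin{gather*}
v_i=\nu(u_i,s)+O(\eta_i),\qquad \E_\pi\phi'(a_i^\top z)=g(u_i,s)+O(\eta_i),\\
\Cov_\pi\big(z,\phi'(a_i^\top z)\big)=\lambda_iSa_i+O(\eta_i).
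\end{gather*}
The last line compares \eqref{eq:covchi} for $\chi=\phi'(\omega_i+t)$ and for $\chi=t$, using $\Cov_{\tau_{u,s}}(t,\phi')=\lambda\nu$.

\emph{Step 3: sum over observations.} The first of these three relations gives \eqref{eq:c1}. Integration by parts gives $\E_\pi\nabla V=0$ and $\Cov_\pi(\nabla V,z)=I$. Substituting the other two relations, and using $\norm A\le2$ and $\norm{S^{-1}}\le C$, gives \eqref{eq:c2} and \eqref{eq:c3}. Multiplying the matrix in \eqref{eq:c3} by $S$ and taking the trace gives $\sum_i\lambda_iv_i=d+O_P(\sqrt d)$. Together with \eqref{eq:c1}, this is \eqref{eq:c4}. The final claims follow from Lemma~\ref{lem:avg}, since $(\lambda_i)$ tracks $\phi''$.
\end{proof}

\subsection{The Bias of Variational Inference}

Each approximation misses one feature of the posterior law of the linear predictors $a_i^\top z$. The mode misses their variance, of order $\delta$. Mean-field VI misses the reduction in variance that each observation causes in its own direction, of order $\delta^2$. Full-rank VI misses their third cumulant, of order $\delta^3$. The main theorem shows that these small errors add coherently over the data.

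\begin{thm}\label{thm:bias}
For $k=1,2,3$,
\begin{equation}\label{eq:bias}
\mu-m_k=\sqrt n\,\delta^k\big(J^{-1}\nabla\Psi_k+o_P(1)\big)+O_P(\sqrt\delta).
\end{equation}
Moreover,
\begin{equation}\label{eq:covbias}
\big\lVert S-\Sigma_3-6\delta^2\Psi_3h^{-1}I\big\rVert_F=o_P(\sqrt d\,\delta^2)+O_P(\sqrt\delta).
\end{equation}
\end{thm}

\begin{proof}
Fix $k$ and write $m=m_k$ and $\Sigma=\Sigma_k$. Put
\[
u_i'=a_i^\top m,\qquad v_i'=a_i^\top\Sigma a_i,\qquad \lambda_i'=\Hs_{v_i'}\phi''(u_i'),\qquad \varepsilon_n=\sqrt n\,\delta^3+\sqrt\delta.
\]
By \eqref{eq:stat}, $\sum_i(\Hs_{v_i'}\phi'(u_i')-y_i)a_i+Qm/n=0$. We subtract this from \eqref{eq:c2}, after expanding $g$ by \eqref{eq:gexp} and replacing $\nu(u_i,s)$ by $v_i$ using \eqref{eq:c1}. Integrating along a segment gives
\[
\Hs_{v_i}\phi'(u_i)-\Hs_{v_i'}\phi'(u_i')=\alpha_i(u_i-u_i')+\tfrac12\gamma_i(v_i-v_i'),
\]
where $(\alpha_i)$ tracks $\phi''$ and $(\gamma_i)$ tracks $\phi'''$. Lemma~\ref{lem:avg} then yields
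\begin{equation}\label{eq:master}
(J+o_P(1))(\mu-m)=\frac12\sum_i\gamma_i(v_i'-v_i)a_i+\frac{s^3}6\sum_i\phi'''(u_i)\phi''''(u_i)a_i+O_P(\sqrt n\,\delta^4+\sqrt\delta).
\end{equation}
In particular, $\norm{\mu-m}\le C\norm{v'-v}+O_P(\varepsilon_n)$. Combining this with \eqref{eq:lexp} and \eqref{eq:c1} gives
\begin{equation}\label{eq:weights}
\lambda_i'-\lambda_i=\tfrac12s^2\phi'''(u_i)^2+\epsilon_i,\qquad \norm\epsilon\le C\norm{v'-v}+O_P(\varepsilon_n).
\end{equation}
It remains to find $v'-v$ in each case. Below, $\epsilon$ denotes an error vector that may change from line to line.

\emph{The mode.} Here $v_i'-v_i=-s+\epsilon_i$ with $\norm\epsilon=O_P(\sqrt n\,\delta^2+\sqrt\delta)$. By Lemma~\ref{lem:avg}, $\sum_i\gamma_ia_i=\sqrt n(\nabla h+o_P(1))$. So the right side of \eqref{eq:master} has leading term $-\sqrt n\,\delta\,\nabla h/(2h)=\sqrt n\,\delta\,\nabla\Psi_1$.

\emph{Mean-field VI.} Let $s'=\tr\Sigma/n$. Then $v_i'-s'=n^{-1}\sum_jW_{ij}\Sigma_{jj}$, where $W_{ij}=x_{ij}^2-1$. A matrix with $n$ iid rows $W_i$ satisfies \cite[Theorem 5.48]{ver12}
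\[
\E\norm W^2\le2n\norm{\E W_1W_1^\top}+C\log n\cdot\E\max_i\norm{W_i}^2.
\]
Here $\norm{\E W_1W_1^\top}\le C$ by the Poincar\'e inequality, and $\E\max_i\norm{W_i}^2\le Cd\log^2n$. Hence the vector $(v_i'-s')$ has norm $O_P(\sqrt\delta+\delta\log^{3/2}n)$. This is $O_P(\varepsilon_n)$, as one sees by considering $\delta\le\log^{-3}n$ and $\delta>\log^{-3}n$ separately. With \eqref{eq:c1},
\begin{equation}\label{eq:mf}
v_i'-v_i=s'-s+s^2\lambda_i+\epsilon_i,\qquad\norm\epsilon=O_P(\varepsilon_n).
\end{equation}

To find $s'-s$, note that \eqref{eq:stat} gives $\tr(\Sigma\,\E_{q_2}\nabla^2V)=d$. Thus $s'\sum_i\lambda_i'=d+O_P(\sqrt n\,\varepsilon_n)$. Subtracting \eqref{eq:c4},
\[
(s'-s)\sum_i\lambda_i'=s\sum_i(\lambda_i-\lambda_i')-s^2\sum_i\lambda_i^2+O_P(\sqrt n\,\varepsilon_n).
\]
By \eqref{eq:weights} and \eqref{eq:mf}, the first term on the right is at most $Cn\delta|s'-s|+O_P(\sqrt n\,\varepsilon_n)$ in absolute value. Since $\sum_i\lambda_i'=n(h+o_P(1))$ and $\sum_i\lambda_i^2=n(h_2+o_P(1))$, we get
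\[
s'-s=-s^2\big(h_2/h+o_P(1)\big)+O_P(\varepsilon_n/\sqrt n).
\]
So $v_i'-v_i=s^2(\lambda_i-h_2/h)+\epsilon_i$ with $\norm\epsilon=o_P(\sqrt n\,\delta^2)+O_P(\sqrt\delta)$. The array $(\gamma_i\lambda_i)$ tracks $\phi''\phi'''$, and $\E[\phi''\phi'''x]=\frac12\nabla h_2$. The right side of \eqref{eq:master} therefore has leading term
\[
\sqrt n\,\delta^2\Big(\frac{\nabla h_2}{4h^2}-\frac{h_2\nabla h}{2h^3}\Big)=\sqrt n\,\delta^2\,\nabla\Psi_2.
\]

\emph{Full-rank VI.} Now $\Sigma^{-1}=\sum_i\lambda_i'a_ia_i^\top+Q/n$. Let $M=\sum_i\phi'''(u_i)^2a_ia_i^\top$. By \eqref{eq:c3}, \eqref{eq:weights} and \eqref{eq:frob},
\[
\Sigma^{-1}-S^{-1}=\tfrac12s^2M+E,\qquad \norm E_F\le C\sqrt\delta\,\norm{v'-v}+O_P(\sqrt\delta\,\varepsilon_n+\sqrt\delta).
\]
We have $S-\Sigma=S(\Sigma^{-1}-S^{-1})\Sigma$ and $\norm M_F\le C\sqrt d$. So the second bound in \eqref{eq:frob} gives $\norm{v'-v}\le C\delta\norm{v'-v}+O_P(\varepsilon_n)$. It follows that $\norm{v'-v}=O_P(\varepsilon_n)$ and $\norm E_F=O_P(\sqrt d\,\delta^3+\sqrt\delta)$.

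The matrices $S$, $M$ and $\Sigma$ are bounded in operator norm. By Lemma~\ref{lem:avg} and \eqref{eq:c3}, they are within $o_P(\sqrt d)$ of $I/h$, $h_3I$ and $I/h$ in Frobenius norm. Hence $\frac12s^2SM\Sigma$ is within $o_P(\sqrt d\,\delta^2)$ of $\delta^2h_3I/(2h^4)$, which proves \eqref{eq:covbias}. Applying \eqref{eq:frob} once more,
\[
v_i'-v_i=-\frac{\delta^3h_3}{2h^4}+\epsilon_i,\qquad \norm\epsilon=o_P(\sqrt n\,\delta^3)+O_P(\delta).
\]
Finally, $\E[\phi'''\phi''''x]=\frac12\nabla h_3$. Both sums in \eqref{eq:master} now contribute, and the leading term is
\[
\sqrt n\,\delta^3\Big(-\frac{h_3\nabla h}{4h^4}+\frac{\nabla h_3}{12h^3}\Big)=\sqrt n\,\delta^3\,\nabla\Psi_3.\qedhere
\]
\end{proof}

The mode and full-rank VI are equivariant under linear maps. Their formulas therefore also apply to covariates with a general covariance, provided the assumption holds after whitening.

\subsection{Gradient Variance}

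The function $\Psi_3$ has a direct meaning for black-box VI. The ``sticking the landing'' estimator \cite{roeder} of $\nabla_m\mathrm{ELBO}$ is $\mathsf g=-\nabla V(z)+\Sigma^{-1}(z-m)$ for $z\sim\N(m,\Sigma)$. Let
\[
\mathcal V=\E_{q_3}\norm{\Sigma_3^{1/2}\mathsf g}^2
\]
be its total variance at the full-rank optimum, in whitened coordinates.

\begin{thm}\label{thm:noise}
If $d/n^{3/4}\to\infty$, then both $\mathcal V$ and $\tr(\Sigma_3^{-1}S)-d$ equal $n\delta^3(6\Psi_3+o_P(1))$.
\end{thm}

\begin{proof}
For the trace, multiply the matrix in \eqref{eq:covbias} by $\Sigma_3^{-1}$. Then use $\tr\Sigma_3^{-1}=d(h+o_P(1))$ and $\sqrt{d\delta}=o(d\delta^2)$.

For $\mathcal V$, let $F(\zeta)=\Sigma_3^{1/2}\nabla V(m_3+\Sigma_3^{1/2}\zeta)-\zeta$ with $\zeta\sim\N(0,I)$. By \eqref{eq:stat}, $\E F=0$ and $\E\nabla F=0$. Expanding $F$ in Hermite polynomials gives
\begin{equation}\label{eq:hermite}
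0\le\mathcal V-\tfrac12\norm{\E\nabla^2F}_F^2\le\tfrac16\E\norm{\nabla^3F}_F^2.
\end{equation}
Let $K=AA^\top$, and let $K^{\circ p}$ be its entrywise power, so that $\norm{\sum_i\chi_ia_i^{\otimes p}}_F^2=\chi^\top K^{\circ p}\chi$. We have $\E\sum_{i\ne j}K_{ij}^6\le C\delta^3/n=o(\delta^6)$. Hence $K^{\circ3}=\delta^3(I+o_P(1))$. Schur's inequality then gives $\norm{K^{\circ4}}\le\max_iK_{ii}\norm{K^{\circ3}}=O_P(\delta^4)$. So the right side of \eqref{eq:hermite} is $O_P(n\delta^4)$.

The tensor $T=\E_{q_3}\nabla^3V$ equals $\sum_i\chi_ia_i^{\otimes3}$, where $(\chi_i)$ tracks $\phi'''$. Thus $\norm T_F^2=n\delta^3(h_3+o_P(1))$. To obtain $\E\nabla^2F$, we apply $\Sigma_3^{1/2}$ to each index of $T$. By Lemma~\ref{lem:avg}, $\Sigma_3^{1/2}=h^{-1/2}I+B+o_P(1)$ with $\norm B_F\le C$. By \eqref{eq:frob}, contracting $T$ with a unit vector leaves a matrix of Frobenius norm at most $C\sqrt\delta$. So the terms involving $B$ contribute $O(\sqrt\delta)$ to $\norm{\E\nabla^2F}_F$, and $\mathcal V=\frac12n\delta^3(h_3/h^3+o_P(1))$.
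\end{proof}

So the gradient noise left at convergence measures the posterior variance that VI has missed. It also governs the mean. Write $\bar{\mathcal V}(z)=6n\delta^3\Psi_3(z/\sqrt n)$ for the limiting noise when the true parameter is $z$. The leading term of \eqref{eq:bias} for $k=3$ is then $\frac16J^{-1}\nabla\bar{\mathcal V}(z^*)$. The variational mean is displaced toward parameters at which its gradients would be less noisy.

\subsection{Removing the Bias}

Theorem~\ref{thm:cavity} suggests solving \eqref{eq:c2} and \eqref{eq:c4} in place of \eqref{eq:stat}. For $\sigma\in[0,1]$, let $m(\sigma)$ solve
\begin{equation}\label{eq:tap}
\sum_i\big(g(a_i^\top m,\sigma)-y_i\big)a_i+Qm/n=0.
\end{equation}
Since $\partial_ug\ge0$, this amounts to minimizing a strongly convex function. Define
\[
\rho(u,\sigma)=\frac{\sigma\lambda(u,\sigma)}{1+\sigma\lambda(u,\sigma)},\qquad R(\sigma)=\sum_i\rho(a_i^\top m(\sigma),\sigma).
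\]
Let $\hat s$ be a root of $R(\sigma)=d$ in $[0,\sqrt\delta]$, found for instance by bisection. Set
\[
\hat m=m(\hat s),\qquad \hat S^{-1}=\sum_i\lambda(a_i^\top\hat m,\hat s)\,a_ia_i^\top+Q/n.
\]
These are the cavity or TAP equations of statistical physics \cite{mezard,ow}. Compared with VI, the Gaussian average of each log-likelihood derivative is replaced by an average over $\tau_{u,\sigma}$, which is still a one-dimensional integral.

\begin{thm}\label{thm:tap}
With probability tending to one a root $\hat s$ exists. For any choice of root,
\[
\norm{\hat m-\mu}+\norm{\hat S-S}_F=O_P(\sqrt\delta).
\]
\end{thm}

\begin{proof}
Let $\sigma\le\sqrt\delta$. Since $|g(u,\sigma)-\phi'(u)|\le C\sigma$, \eqref{eq:tap} gives $\norm{\nabla V(m(\sigma))}\le C\sqrt d$. So $\norm{m(\sigma)-z^*}\le C\sqrt d$ by Lemma~\ref{lem:reg}. By Lemma~\ref{lem:avg}, $R(\sigma)=n\sigma(h+o_P(1))$ uniformly in $\sigma$. As $R$ is continuous, a root exists, and every root is $O(\delta)$.

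Subtract \eqref{eq:c2} from \eqref{eq:tap} and integrate along the segments from $(u_i,s)$ to $(a_i^\top\hat m,\hat s)$. The averages of $\partial_ug$ track $\phi''$, and $\partial_\sigma g$ is bounded. Hence
\[
\norm{\hat m-\mu}\le C\sqrt n\,|\hat s-s|+O_P(\sqrt\delta).
\]
Now subtract \eqref{eq:c4} from $R(\hat s)=d$. On the same segments, $\partial_\sigma\rho=\phi''(u)+O(\delta)$ and $\partial_u\rho=O(\delta)$. Hence
\[
n(h+o_P(1))\,|\hat s-s|\le C\delta\sqrt n\,\norm{\hat m-\mu}+O_P(\sqrt d).
\]
Together these show that $\norm{\hat m-\mu}$ and $\sqrt n\,|\hat s-s|$ are $O_P(\sqrt\delta)$. Since $\lambda$ is Lipschitz, \eqref{eq:c3} and \eqref{eq:frob} give $\norm{\hat S^{-1}-S^{-1}}_F=O_P(\sqrt\delta)$. The bound on $\hat S-S$ follows from $\norm S\le C$.
\end{proof}

\section{Credible Intervals}

For a Gaussian $q$, let $\Err(q)$ be the largest total variation distance between the laws of $e^\top z$ under $q$ and under $\pi$, over all directions $e$. If it tends to zero, every credible interval that $q$ reports for a linear function of the parameters has the right posterior probability in the limit.

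We use $\bar q_3=q_3$ and $\hat q=\N(\hat m,\hat S)$. For $k=1,2$ we use $\bar q_k=\N(m_k,\nabla^2V(m_k)^{-1})$. Thus $\bar q_1$ is the Laplace approximation. The distribution $\bar q_2$ is mean-field VI with its covariance repaired, so that only its mean is being tested.

\begin{thm}\label{thm:intervals}
In probability, $\Err(\hat q)\to0$, and $\Err(\bar q_k)\to0$ whenever $d=o(n^{1-1/(2k)})$.

Suppose further that $x\sim\N(0,I)$, that $\norm\beta=b>0$ is fixed, and that $\sqrt n\,\delta^k\to\alpha\in[0,\infty]$. Then $c_k=\norm{J^{-1/2}\nabla\Psi_k}$ is positive and depends only on $b$, and
\[
\Err(\bar q_k)\to\mathbb P\big(|G|\le\alpha c_k/2\big)\quad\text{in probability.}
\]
In particular, the thresholds $n^{1/2}$, $n^{3/4}$ and $n^{5/6}$ cannot be improved.
\end{thm}

\begin{proof}
We first show that the one-dimensional marginals of $\pi$ are nearly Gaussian. Let $r=\nabla V-S^{-1}(z-\mu)$. Since $\E_\pi\nabla V=0$ and $\Cov_\pi(\nabla V,z)=I$, this is the residual of $\nabla V$ after projecting onto affine functions in $L^2(\pi)$. Two applications of the Poincar\'e inequality, followed by \eqref{eq:frob}, give for any $e$
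\[
\E_\pi(e^\top r)^2\le C\,\E_\pi\Big\lVert\sum_i\phi'''(a_i^\top z)(a_i^\top e)\,a_ia_i^\top\Big\rVert_F^2\le C\delta\norm e^2.
\]
Let $Y=e^\top(z-\mu)$ with $e^\top Se=1$. Integration by parts gives $\E[\psi'(Y)-Y\psi(Y)]=\E[(Se)^\top r\,\psi(Y)]$. Stein's method bounds the total variation distance from $Y$ to $G$ by the supremum of the left side over $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$ \cite[Theorem 3.3.1]{np}. So this distance is at most $C\sqrt\delta$.

By Lemma~\ref{lem:avg} and Theorems~\ref{thm:cavity} and~\ref{thm:tap}, $S$ and all four approximate covariances equal $J^{-1}+o_P(1)$. Comparing Gaussians of equal variance and maximizing over $e$, an approximation with mean $m$ has
\[
\Err=\mathbb P_G\big(|G|\le\tfrac12\norm{J^{1/2}(\mu-m)}\big)+o_P(1).
\]
Theorems~\ref{thm:bias} and~\ref{thm:tap} now give all the stated limits.

It remains to study $c_k$. For Gaussian covariates $\Psi_k$ is a function of $b$, and $\beta$ is an eigenvector of $J$ with eigenvalue $\E[G^2\phi''(bG)]$. So it suffices to show that $d\Psi_k/db>0$. For a nonnegative function $\psi$, let $\langle\cdot\rangle_\psi$ be the average under the density proportional to $\psi(t)e^{-t^2/2b^2}$. Then
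\[
D(\psi):=b\frac{d}{db}\log\E\psi(bG)=\langle t\psi'/\psi\rangle_\psi=\langle t^2\rangle_\psi/b^2-1.
\]
We have $\phi'''=-\phi''\tanh(t/2)$. The function $U=t\tanh(t/2)$ increases with $|t|$, while $\phi''$ decreases. By Chebyshev's association inequality,
\[
D(\phi'')=-\langle U\rangle_{\phi''}<0,\qquad D\big((\phi'')^2\big)=-2\langle U\rangle_{(\phi'')^2}>2D(\phi'').
\]
Also $(\phi'''/\phi'')^2$ increases with $|t|$. The second formula for $D$ therefore gives
\[
D\big((\phi''')^2\big)\ge D\big((\phi'')^2\big)>3D(\phi'').
\]
These three inequalities say that $\Psi_1$, $\log\Psi_2$ and $\log\Psi_3$ have positive derivatives.
\end{proof}

For Gaussian covariates the leading error points along $\beta$, and all three approximations understate the signal relative to the posterior mean. For example, let $\beta=(b,0,\dots,0)$ and $d\gg n^{5/6}$. Then the $95\%$ interval that full-rank VI reports for the first coefficient has posterior probability tending to zero.

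\section{Discussion}

\subsection{Related work}

The closest work is that of Katsevich and Rigollet \cite{kr}, who also start from the optimality conditions \eqref{eq:stat}. They expand the log-density in Hermite polynomials, an idea we borrow in \eqref{eq:hermite}. Their theory covers general smooth targets, including logistic regression with Gaussian covariates, but needs $d^2\ll n$. They note that the accuracy of Gaussian mean-field VI was unknown. Hall et al.\ \cite{hall} prove valid frequentist inference for Gaussian VI in a Poisson mixed model.

Katsevich \cite{kat} finds the leading error of the Laplace approximation, including the $d/\sqrt n$ error of the mode. Katsevich and Katsevich \cite{kk} give Laplace-type corrections for $d^{L+1}\ll n^L$ and any fixed $L$. These use $2L+1$ derivative tensors, assumed bounded in operator norm, and do not describe variational optima.

The equations in Theorems~\ref{thm:cavity} and~\ref{thm:tap}, and their derivation by removing one observation, come from the cavity method \cite{mezard,ow}. They are closely related to expectation propagation \cite{minka}. Talagrand \cite{tal} developed rigorous cavity arguments for log-concave perceptron models. When $d$ is proportional to $n$, Celentano et al.\ \cite{cflm} justify the TAP approximation in linear models, with errors averaged over coordinates. In the same regime, S\'aenz and Sur \cite{ss} characterize limiting posterior marginals in generalized linear models. Our results need a different kind of control: the error over all $d$ coordinates together must be less than one posterior standard deviation.

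The Gaussian behavior of random projections goes back to Sudakov \cite{sud} and to Diaconis and Freedman \cite{df}. Bobkov, Chistyakov and G\"otze \cite{bcg} obtain fast rates under a Poincar\'e inequality. Lemma~\ref{lem:proj} is a result of this type, with a vector form added to handle the covariance.

\subsection{Limitations}

The results concern one model, with random covariates. The assumption excludes an intercept and discrete covariates, and the exponents may differ for structured designs. The case of $d$ proportional to $n$ is not covered.

The statements are asymptotic and concern exact optima. We have not tracked the constants in the remainders or run experiments. The remainder $O_P(\sqrt\delta)$ is small enough to locate every threshold, but it hides the leading term when $d\lesssim n^{2/3}$ for mean-field VI and $d\lesssim n^{4/5}$ for full-rank VI. For $d\ll n^{2/5}$ the bound of \cite{kr} is stronger than ours.

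Finally, the correction in Theorem~\ref{thm:tap} uses the fact that each likelihood term depends on one linear predictor. It is not a black-box method.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}

The singular values of an $N\times d$ matrix with independent isotropic sub-Gaussian rows lie in $\sqrt N\pm C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{ver18}. So with probability tending to one, $I/2\preceq A^\top A\preceq4I$. Let $A_{\mathcal I}$ be the submatrix with rows in $\mathcal I$. If $\epsilon<1/2$ and $\epsilon n\to\infty$, a union bound over row sets also gives, with probability tending to one,
\begin{equation}\label{eq:sub}
\max_{|\mathcal I|\le\epsilon n}\norm{A_{\mathcal I}}\le C\big(\sqrt{\epsilon\log(1/\epsilon)}+\sqrt\delta\big).
\end{equation}

\emph{Part (a).} Concentration gives $\max_i|\norm{x_i}-\sqrt d|\le C\sqrt{\log n}=o(\sqrt d)$. For $K=AA^\top$, Schur's inequality gives $\norm{K\circ K}\le\max_iK_{ii}\norm K\le8\delta$. This is the first bound in \eqref{eq:frob}, and the second is its adjoint.

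\emph{Part (b).} Let $\mathcal B$ be the ball of radius $\sqrt n$ around $z^*$. Fix $\epsilon$ so that the right side of \eqref{eq:sub} is eventually at most $1/2$. For $z\in\mathcal B$ we have $\sum_i(a_i^\top z)^2\le Cn$. So for a large constant $L$, at most $\epsilon n$ indices have $|a_i^\top z|>L$. Dropping those terms shows that $\nabla^2V\succeq\frac14\phi''(L)I$ on $\mathcal B$. Since $V$ is convex, for every $z$, writing $\varrho=\norm{z-z^*}$,
\begin{equation}\label{eq:grow}
(\nabla V(z)-\nabla V(z^*))^\top(z-z^*)\ge c\varrho\min\{\varrho,\sqrt n\}.
\end{equation}
Apart from a prior term of size $O(n^{-1/2})$, the vector $\nabla V(z^*)$ is a normalized sum of independent centered sub-Gaussian vectors. So $\norm{\nabla V(z^*)}\le C\sqrt d$ with probability tending to one. With \eqref{eq:grow}, this proves the last claim of (b). It also gives
\[
\nabla V(z)^\top(z-z^*)\ge\sqrt d\,\varrho-Cd.
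\]
The left side has expectation $d$ under $\pi$, $q_2$ and $q_3$, and $0$ under $q_1$, by integration by parts and \eqref{eq:stat}. Each of these laws therefore has $\E\varrho\le C\sqrt d$. In particular, each has its mean within $C\sqrt d$ of $z^*$ and gives $\mathcal B$ probability at least $1/2$.

The restriction of $\pi$ to $\mathcal B$ is $c$-strongly log-concave, so it has Poincar\'e constant at most $1/c$. Two log-concave laws at total variation distance at most $1/2$ have Poincar\'e constants within a universal factor of each other \cite[Theorem 5.5]{milman}. (That theorem is stated for Cheeger constants, which are equivalent for log-concave laws.) This gives the claim for $\pi$. Removing one observation changes $\nabla V$ by at most $\sqrt{2\delta}$ and $\nabla^2V$ by at most $\delta$. So the same argument applies to all $\pi_i$ at once.

\emph{Part (c).} We have $\nabla^2V\preceq CI$ everywhere. Since $q_k(\mathcal B)\ge1/2$, we also have $\E_{q_k}\nabla^2V\succeq cI$. This bounds $\Sigma_2$ and $\Sigma_3$. The Poincar\'e inequality gives $S\preceq CI$, and the Cram\'er--Rao inequality gives $S\succeq(\E_\pi\nabla^2V)^{-1}$. Finally, $J\preceq I/4$ and $h\le1/4$. Restricting their expectations to $|x^\top\beta|\le L$ for large $L$, and using Cauchy--Schwarz, gives the lower bounds. \qed

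\subsection{Proof of Lemma~\ref{lem:avg}}

First let $\chi_i=\chi(x_i^\top\beta)$. The first two claims follow from Chebyshev's inequality, since the total variances are $O(1/n)$ and $O(\delta)$. For the third, $\chi(x^\top\beta)(e^\top x)^2$ is sub-exponential for each unit vector $e$. Bernstein's inequality and a $\frac14$-net of the sphere give an error of $O_P(\sqrt\delta)$.

In general, let $\epsilon_i=\chi_i-\chi(x_i^\top\beta)$. Since $\norm\epsilon\le C\sqrt d$, these differences contribute $O(\sqrt\delta)$ to the first two expressions. The set $\mathcal I=\{i:|\epsilon_i|>\delta^{1/4}\}$ has at most $Cn\sqrt\delta$ elements. By \eqref{eq:sub},
\[
\Big\lVert\sum_i\epsilon_ia_ia_i^\top\Big\rVert\le4\delta^{1/4}+C\norm{A_{\mathcal I}}^2=o_P(1),
\]
uniformly over the arrays. The last claim is \eqref{eq:poinc} applied to $x$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

The vector $a$ has Poincar\'e constant $C/n$, and $\norm a$ has $L^p$ norm at most $C_p\sqrt\delta$. Given $a$, the variable $t$ has $L^p$ norm at most $C_p\norm a$. Hence
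\begin{equation}\label{eq:fprime}
\big(\E_\xi(f'(t)-f'(0))^2\big)^{1/2}\le C\norm a(1+\norm a^2),
\end{equation}
and the right side has $L^4$ norm at most $C\sqrt\delta$. Define
\[
\Phi_f(a)=\E_\xi f(t),\qquad \Xi_f(a)=\E_\xi[\xi f(t)]-\E[f'(t)]\,S_\xi a,
\]
where $\E$ without a subscript averages over both $a$ and $\xi$.

\emph{Fluctuations.} We have $\nabla\Phi_f=\Cov_\xi(\xi,f'(t))$. So \eqref{eq:poinc} and \eqref{eq:fprime} give
\begin{equation}\label{eq:Phi}
\norm{\Phi_f-\E\Phi_f}_{L^4}\le C\sqrt{\delta/n}.
\end{equation}
The Jacobian of $\Xi_f$ is
\[
\Cov_\xi(\xi\xi^\top,f'(t))+(\Phi_{f'}-\E\Phi_{f'})\,S_\xi.
\]
The Frobenius norm of the first term is $O(\sqrt\delta)$ in $L^4$, by \eqref{eq:poinc} and \eqref{eq:fprime}. That of the second is $O(\sqrt{\delta/n}\sqrt d)=O(\delta)$, by \eqref{eq:Phi} applied to $f'$. Therefore
\begin{equation}\label{eq:Xi}
\norm{\Xi_f-\E\Xi_f}_{L^4}\le C\sqrt{\delta/n}.
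\end{equation}
So far only three derivatives of $f$ have been used.

\emph{The mean of $\Phi_f$.} Since $\E a=0$ and $\E a^\top S_\xi a=s$, \eqref{eq:Xi} gives an approximate Stein identity,
\[
\E[tf(t)-sf'(t)]=\E\big[a^\top(\Xi_f-\E\Xi_f)\big]=O(\delta/\sqrt n).
\]
Apply this to
\[
\tilde f(t)=\int_0^1\E f'\big(\kappa t+\sqrt{s(1-\kappa^2)}\,G\big)\,d\kappa.
\]
This function obeys the same bounds as $f$ with one derivative fewer, and it solves $t\tilde f-s\tilde f'=f-\E f(\sqrt s\,G)$. Hence $\E f(t)=\E f(\sqrt s\,G)+O(\delta/\sqrt n)$. With \eqref{eq:Phi}, this proves the first claim. The same argument gives $\E f'(t)=\E f'(\sqrt s\,G)+O(\delta/\sqrt n)$.

\emph{The mean of $\Xi_f$.} We have $\E\Xi_f=\Cov_\xi(\xi,\E_af(t))$. The gradient of $\E_af(t)$ with respect to $\xi$ is $\E_a[a(f'(t)-f'(0))]$. Its norm is at most $n^{-1/2}(\E_a(f'(t)-f'(0))^2)^{1/2}$, because $\E aa^\top=I/n$. The Poincar\'e inequality for $\xi$ and \eqref{eq:fprime} give $\norm{\E\Xi_f}\le C\sqrt{\delta/n}$. Together with \eqref{eq:Xi} and the estimate for $\E f'(t)$, this proves the second claim. \qed

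\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $Z(\omega,s)=\E e^{-\phi(\omega+\sqrt sG)}$ and $\Lambda=-\log Z$. Primes on $\Lambda$ denote derivatives in $\omega$. All derivatives of $\phi$ are bounded, so $|\partial_\omega^jZ|\le C_jZ$. Also $\partial_sZ=\frac12\partial_\omega^2Z$. Hence all partial derivatives of $\Lambda$ of positive order are bounded on $\R\times[0,1]$, and $\Lambda(\cdot,0)=\phi$.

The law $\tau\propto\exp(-\phi(t)-(t-\omega)^2/2s)$ has cumulant generating function
\[
\vartheta\mapsto\vartheta\omega+\tfrac12s\vartheta^2-\Lambda(\omega+s\vartheta,s)+\Lambda(\omega,s).
\]
So its mean is $u=\omega-s\Lambda'$, its variance is $\nu=s(1-s\Lambda'')$, and its higher cumulants are $\kappa_j=-s^j\Lambda^{(j)}$. Moreover, $\Lambda'=\E_\tau\phi'$ and $\Lambda''=\E_\tau\phi''-\Var_\tau\phi'\le\frac14$. Thus $\partial u/\partial\omega=\nu/s\ge\frac34$. It follows that $\omega$ is a smooth function of $(u,s)$ with bounded derivatives. The same then holds for $g=\Lambda'$, $\lambda$ and $\nu$.

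Differentiating $\omega=u+sg$ in $u$ gives $s/\nu=1+s\lambda$. Differentiating within the exponential family gives $\lambda=\Cov_\tau(t,\phi')/\nu$. This is nonnegative because $\phi'$ is increasing.

For the expansions, let $\chi$ be $\phi'(t)$ or $(t-u)\phi'(t)$, and take its Taylor polynomial of degree seven at $u$. The remainder has expectation $O(s^4)$ under both $\tau$ and $\N(u,\nu)$. Each central moment of $\tau$ is a sum of products of cumulants. The products that involve only $\nu$ give the Gaussian moment. Since $\nu=O(s)$ and $\kappa_j=O(s^j)$, every other product is $O(s^4)$, except for $\kappa_3=-s^3\phi'''(u)+O(s^4)$ itself. Therefore
\[
\E_\tau\chi-\Hs_\nu\chi(u)=-\tfrac16s^3\phi'''(u)\chi'''(u)+O(s^4).
\]
For $\chi=\phi'$, this is \eqref{eq:gexp}. For $\chi=(t-u)\phi'(t)$, we have $\E_\tau\chi=\lambda\nu$, $\Hs_\nu\chi(u)=\nu\Hs_\nu\phi''(u)$ and $\chi'''(u)=3\phi'''(u)$. Dividing by $\nu=s+O(s^2)$ gives \eqref{eq:lexp}. \qed

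\end{document}
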